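# Spurious Granger Causality in Multivariate Hawkes Processes and the Entropy of the Hidden Drive

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eichler, Dahlhaus and Dueck (2017) showed that the Granger causality graph of a Hawkes process is the graph of its link functions. Here the constant baselines are replaced by an unobserved stationary drive, with no parametric or mixing assumption. The drives that preserve this identity for all link functions are determined exactly: their components are conditionally independent given their Pinsker σ-algebra. The supremum of the spurious transfer entropy that a drive can cause, over linear and nonlinear networks, equals its multi-information rate. A drive shared by all components obeys a zero–one law: the graph is correct if the drive has Kolmogorov–Sinai entropy zero, and complete otherwise. For the autoregressive least squares fit the boundary lies elsewhere, at singularity of the spectrum.

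## 1. Introduction

The mutually exciting point processes of Hawkes (1971) are a standard model for earthquakes, transactions and neural spike trains. Much of their appeal is that the link functions can be read causally. Eichler, Dahlhaus and Dueck (2017) made this precise: one component causes another in the sense of Granger (1969) exactly when the link function between them is non-zero. They also estimated the link functions by an autoregression on binned counts.

That result assumes constant baselines, whereas real networks receive input that nobody records. In the spike train data of the same paper, two neurons fire with a rhythm that the model cannot explain, and the authors suspect an external source. The usual warning is that a common source creates false edges. Yet these two neurons fire at the same frequency and no edge is found between them. In this paper we ask which hidden inputs create false edges, and how strong those edges can be.

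Earlier work usually gives the hidden part a structure. Didelez (2008) and Mogensen and Hansen (2020) describe the non-causalities that remain when vertices of a graph are hidden. Jin and Huang (2025) recover hidden Hawkes components under path conditions. Fuchs-Kreiss, Mammen and Polonik (2025) model common drivers through covariates. Closest to our setting, Jung and Lee (2026) compute how a hidden factor with exponential covariance distorts the best linear predictor. For independent samples, Kocaoglu et al. (2020) use a bound on the entropy of a confounder to detect spurious correlation. We know of no earlier necessary and sufficient condition for a general hidden input to leave the Granger causality graph intact.

We give such a condition, together with a sharp quantitative version. It is folklore that a periodic input can be learned from the past and should therefore be harmless. Determinism, however, is not the criterion: a smooth chaotic flow that drives all components makes the graph complete, however weak its influence. The criterion is an entropy condition.

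Several ingredients are classical. The link between zero entropy and perfect filtering goes back to Furstenberg (1967), and that between additive entropy and independence to Berg (1975). Information rates are treated by Pinsker (1964), and relative entropies are decomposed over a graph by Quinn, Kiyavash and Coleman (2015). Entropy arguments of the kind used in filtering by Rebeschini and van Handel (2015) let us handle the infinite past without the conditional mixing assumption of Eichler (2012).

Section 2 introduces the model and the entropies. Section 3 contains the main results. Section 4 treats least squares estimation and gives examples, and Section 5 concludes. The proofs are in the appendix.

## 2. Multivariate Hawkes processes with a hidden drive

Let $(\theta_t)_{t\in\mathbb R}$ be a measurable, measure preserving flow on a standard probability space. A process $Y$ is stationary if $Y(t)=Y(0)\circ\theta_t$. It is then continuous in probability, and in $L^p$ if $Y(0)\in L^p$ with $p<\infty$. Ergodicity is not assumed, and σ-algebras are compared up to null sets. Let $V=\{1,\dots,d\}$ with $d\ge2$.

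**Assumption 2.1.** $N=(N_v)_{v\in V}$ is a stationary point process on $\mathbb R$ with finite mean intensities $p_v$ and no two points at the same time. The *drive* $X=(X_v)_{v\in V}$ is a stationary $\mathbb R^d$-valued process.

Let $\mathcal X$ and $\mathcal X_v$ be generated by the whole paths of $X$ and $X_v$. For $S\subseteq V$, let $N_S^t$ be the history of $N_S$ strictly before $t$, with time measured from $t$, and let $\mathcal F_S(t)=\sigma(N_S^t)$. In a directed graph on $V$, the set $\mathrm{cl}(v)$ consists of $v$ and its parents.

**Definition 2.2.** $N$ is a *network with graph $G$ driven by $X$* if its intensities with respect to $\mathcal X\vee\mathcal F_V(t)$ have the form
$$\lambda_v(t)=f_v\big(X_v(t),N^t_{\mathrm{cl}(v)}\big)$$
with measurable $f_v$, and $E[\lambda_v(0)\log^+\lambda_v(0)]<\infty$.

This allows nonlinear responses, inhibition and refractory periods. The principal example is linear.

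**Definition 2.3.** Suppose that $0<x_-\le X_v(t)\le x_+$ for constants $x_\pm$. Let $\phi_{vu}\ge0$ be bounded integrable functions on $(0,\infty)$ such that the matrix $\int\phi$ has spectral radius below one. The *driven Hawkes process* has intensities
$$\lambda_v(t)=X_v(t)+K_v(t),\qquad K_v(t)=\sum_u\int_{s<t}\phi_{vu}(t-s)\,dN_u(s).$$
Its graph $G_\phi$ contains $i\to j$, for $i\ne j$, if $\int\phi_{ji}>0$.

The process is constructed as in Hawkes and Oakes (1974). Given $X$, immigrants of type $v$ arrive at Poisson rate $X_v(t)$, and each event of type $u$ at time $s$ has children of type $v$ at rate $\phi_{vu}(t-s)$. Cluster sizes have all moments. The process is dominated by the ordinary Hawkes process with baseline $x_+$, so $E\lambda_v(0)^2<\infty$ and Definition 2.2 applies.

Write $H$ for Shannon entropy. For a finite-valued random variable $A$ and an integer $k\geq1$, put
$$\mathrm{ent}_k(A)=\lim_{n\to\infty} n^{-1}H(A,A\circ\theta_k,\dots,A\circ\theta_{(n-1)k}),\qquad \mathrm{ent}=\mathrm{ent}_1 .$$
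The *Kolmogorov–Sinai entropy* and the *multi-information rate* of the drive are
$$\mathrm{KS}(X)=\sup_Z\mathrm{ent}(Z),\qquad 
\mathrm{mi}(X)=\sup_{Z_1,\dots,Z_d}\Big\{\sum_v\mathrm{ent}(Z_v)-\mathrm{ent}(Z_1,\dots,Z_d)\Big\}.$$
Here $Z$ and $Z_v$ range over finite-valued variables measurable with respect to $\mathcal X$ and $\mathcal X_v$, respectively. Both quantities lie in $[0,\infty]$.

An event has zero entropy if its indicator has $\mathrm{ent}=0$. Such events in $\mathcal X$ form an invariant σ-algebra $\mathcal P$, the *Pinsker σ-algebra* of $X$. We use two standard facts about a finite-valued $A$ (Rokhlin and Sinai, 1961; Glasner, 2003, Ch. 18).

- **(E1)** Every event in the tail $\bigcap_k\sigma(A\circ\theta_{-l}:l\ge k)$ has zero entropy.
- **(E2)** The value of $\mathrm{ent}_k(A)$ is unchanged if $H$ is conditioned on an invariant σ-algebra of zero entropy events.

## 3. Graphical modelling under a hidden drive

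An observer of $N_S$ sees at time $0$ the intensities $\lambda_v^S=E[\lambda_v(0)\mid\mathcal F_S(0)]$, $v\in S$. We write $\lambda_v^S(t)=\lambda_v^S\circ\theta_t$.

**Definition 3.1.** The *Granger causality graph* $G(N)$ omits the edge $i\to j$, for $i\ne j$, exactly when $\lambda_j^V$ is $\mathcal F_{V\setminus\{i\}}(0)$-measurable.

The first theorem identifies the drives that can be ignored.

**Theorem 3.2.** *For a drive with values in $[x_-,x_+]^d$ the following are equivalent.*

1. *For every $\phi$, the driven Hawkes process satisfies $G(N)=G_\phi$.*
2. *For $\phi=0$, the graph $G(N)$ has no edges.*
3. *The processes $X_1,\dots,X_d$ are conditionally independent given $\mathcal P$.*
4. $\mathrm{mi}(X)=0$.

The baselines may therefore be strongly dependent. For example, each may be a function of a shared process of entropy zero and of its own independent noise, since (E2) then gives $\mathrm{mi}(X)=0$. If $X$ is strongly mixing in Rosenblatt's sense, $\mathcal P$ is trivial. In that case any dependence produces a false edge for $\phi=0$, even dependence among pairwise independent baselines.

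To measure false edges, let $D(x,y)=x\log(x/y)-x+y$. For a network with graph $G$ define
$$\mathrm{sp}(N)=\sum_vE\,D\big(\lambda_v^V,\lambda_v^{\mathrm{cl}(v)}\big).$$
The $v$th term is the transfer entropy rate from the non-parents of $v$ to $v$, given the parents (cf. Spinney, Prokopenko and Lizier, 2017). All of it is spurious. If $\mathrm{sp}(N)=0$, then $G(N)\subseteq G$.

**Theorem 3.3.**

1. *Every network driven by $X$ satisfies $\mathrm{sp}(N)\le\mathrm{mi}(X)$.*
2. *Let $X$ take values in $[x_-,x_+]^d$, and let $N^{(\rho)}$ be the driven Hawkes process with $\phi=0$ and drive $\rho X$. Then $\mathrm{sp}(N^{(\rho)})\to\mathrm{mi}(X)$ as $\rho\to\infty$.*

No choice of nonlinearities or feedback within the network can amplify confounding beyond $\mathrm{mi}(X)$. Nor do high event rates remove it, although each component then reveals its own baseline almost exactly.

For a shared input we can decide individual edges in each given network. Call $X$ a *common drive* if $X_v(t)=g_v(\xi(t))$ for a real stationary process $\xi$ and strictly increasing functions $g_v$. Then $\mathcal X_v=\mathcal X$ and $\mathrm{mi}(X)=(d-1)\mathrm{KS}(X)$.

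**Theorem 3.4.** *Let $N$ be a network with graph $G$ driven by $X$.*

1. *For every $S\subseteq V$,*
$$\sum_{v\in S}E\,D\big(E[\lambda_v(0)\mid\mathcal X\vee\mathcal F_S(0)],\,\lambda_v^S\big)\le \mathrm{KS}(X).$$
*If $\mathrm{KS}(X)=0$, every subprocess therefore has the same intensities whether or not the drive is observed.*
2. *Suppose that $X$ is a common drive with $\mathrm{KS}(X)>0$, and that each $f_v(\cdot,N^0_{\mathrm{cl}(v)})$ is almost surely strictly increasing. If $i\neq j$ and adding a point to $N_i$ never decreases $f_j$, then $G(N)$ contains $i\to j$. In particular, $G(N)$ contains every edge that $G$ lacks.*

Theorems 3.2 and 3.4 together give the zero–one law.

**Corollary 3.5.** *For every Hawkes process with a common drive,*
$$G(N)=\begin{cases}G_\phi&\text{if }\mathrm{KS}(X)=0,\\ \text{the complete directed graph}&\text{if }\mathrm{KS}(X)>0.\end{cases}$$

## 4. Nonparametric estimation

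Let $N$ be a driven Hawkes process observed on $[0,T]$. The estimator of Eichler, Dahlhaus and Dueck (2017) regresses the count vector $Y_t=N(((t-1)h,th])$ on a constant and on $Y_{t-1},\dots,Y_{t-k}$. If $\hat B_u$ is the coefficient matrix at lag $u$, set $\hat\phi_T=\hat B_u/h$ on $((u-1)h,uh]$ and $\hat\phi_T=0$ beyond $kh$. Let $\phi_{h,k}$ be the step function formed in the same way from the population regression coefficients.

Call $X$ *singular* if the spectral measure of each centred component is singular with respect to Lebesgue measure. The next result is an application of Wiener filtering.

**Theorem 4.1.** *As $h\to0$ and $kh\to\infty$, we have $\phi_{h,k}\to\phi+\delta$ in $L^2(0,\infty)$, where $\delta$ is continuous on $[0,\infty)$. The bias $\delta$ vanishes if and only if $X$ is singular. If $X_v=c_v\xi$ with $c_v>0$ and $X$ is not singular, then $\delta_{ji}(0)>0$ for all $i,j$.*

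For singular drives the estimator itself is consistent, without any model for the baseline.

**Theorem 4.2.** *Let $X$ be singular, and let $h\to0$, $kh\to\infty$ and $k^2/T\to0$ as $T\to\infty$. Then $\int_0^\infty\|\hat\phi_T(s)-\phi(s)\|^2\,ds\to0$ in probability.*

### 4.1. Examples

Let $X_v=c_v\xi$, where $\xi$ is a positive, continuous, non-constant function evaluated along a flow. The horocycle flow of a compact hyperbolic surface has entropy zero (Gurevich, 1961) and Lebesgue spectrum (Parasyuk, 1953). The geodesic flow of the same surface is a K-flow, so it has Lebesgue spectrum and all its non-trivial factors have positive entropy. Three smooth deterministic drives thus give three different outcomes.

| Flow | $G(N)$ | Limit of $\phi_{h,k}$ |
|---|---|---|
| Linear flow on a torus | $G_\phi$ | $\phi$ |
| Horocycle flow | $G_\phi$ | all entries non-zero |
| Geodesic flow | complete | all entries non-zero |

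The first row offers an explanation for the two rhythmic neurons in the introduction. A shared periodic source produces no edge, either in the Granger causality graph or in the limit of the estimator. A finite record cannot show that this is the explanation in those data.

## 5. Concluding remarks

For Hawkes processes with exogenous stationary input, the assumption of no hidden common cause can be replaced by an exact condition: the inputs are independent given their zero entropy part. When the condition fails, the multi-information rate is the sharp bound on the spurious transfer entropy.

The results on $G(N)$ concern the infinite past and give no rate for finite windows. They do not cover hidden components that receive feedback from the network. For a drive that is neither common nor covered by Theorem 3.2, we have not determined which individual edges are false.

## Appendix A. Proofs

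We use the following standard facts on likelihoods (Jacod, 1975; Brémaud, 1981; see also Atar and Weissman, 2012). Passing to a smaller filtration to which a process is adapted replaces its intensities by their conditional expectations.

Suppose a point process on $[0,n)$ has intensities $\alpha_v$ given an initial σ-algebra $\mathcal B$ and its own history. Its conditional law given $\mathcal B$ then has density $\prod_v\ell_v(n;\alpha_v)$ with respect to independent unit Poisson processes, where
$$\ell_v(t;\alpha)=\exp\Big(\int_0^t(1-\alpha(s))\,ds\Big)\prod_{s\in N_v\cap[0,t)}\alpha(s).\tag{A.1}$$
Its mean relative entropy with respect to a second conditional law, with intensities $\beta_v$, is
$$\sum_v\int_0^nE\,D(\alpha_v(t),\beta_v(t))\,dt.\tag{A.2}$$
Finally, if $E[\lambda\log^+\lambda]<\infty$ and $q\ge0$ is $\mathcal H$-measurable, conditioning on $\mathcal H$ gives
$$E\,D(\lambda,q)=E\,D(\lambda,E[\lambda\mid\mathcal H])+E\,D(E[\lambda\mid\mathcal H],q).\tag{A.3}$$

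We begin with two lemmas. Write $Z_{[n]}=(Z\circ\theta_l)_{0\le l<n}$.

**Lemma A.1.** *In a driven network, every finite-valued $\mathcal X$-measurable $Z$ satisfies*
$$H(Z_{[n]}\mid\mathcal F_V(0))=n\,\mathrm{ent}(Z)+o(n).$$

*Proof.* Let $W_0$ be the pair formed by $Z$ and the restriction of $N$ to $[0,1)$, and let $W_l=W_0\circ\theta_l$. Let $\pi$ be the product of the uniform law on the range of $Z$ and the unit Poisson law. Let $\kappa_n$ be the relative entropy of $(W_0,\dots,W_{n-1})$ with respect to $\pi^{\otimes n}$. By the chain rule, (A.2) and (A.3),
$$\kappa_n\le n\log|\mathrm{range}(Z)|+n\sum_vE\,D(\lambda_v(0),1).$$

The mutual information between $(W_{-m},\dots,W_{-1})$ and $(W_0,\dots,W_{n-1})$ is $\kappa_{m+n}-\kappa_m-\kappa_n$, and it increases with $m$. Taking $n=1$ shows that $\kappa_{m+1}-\kappa_m$ increases to a limit $\kappa$, which is finite by the last display. Letting $m\to\infty$, the mutual information with the whole past is $n\kappa-\kappa_n=o(n)$. This bounds $H(Z_{[n]})-H(Z_{[n]}\mid\mathcal F_V(0))$. ∎

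**Lemma A.2.** *Let $N$ be a driven Hawkes process with $\phi=0$. Let $A_v$ be a finite-valued function of $N_v$ on a bounded interval, and let $A=(A_1,\dots,A_d)$. Then:*

1. *$0\le\sum_v\mathrm{ent}_k(A_v)-\mathrm{ent}_k(A)\le k\,\mathrm{sp}(N)$.*
2. *If $G(N)$ has no edges, then $\mathrm{sp}(N)=0$.*
3. *$\mathrm{ent}_k(A)\to H(A\mid\mathcal P)$ as $k\to\infty$, and likewise for each $A_v$.*

*Proof.* Let $\kappa_S(n)$ be the relative entropy of $N_S$ on $[0,n)$ with respect to unit Poisson processes. By (A.2), stationarity and martingale convergence,
$$\kappa_S(n)/n\to\gamma(S):=\sum_{v\in S}E\,D(\lambda_v^S,1).$$
By (A.3), $\mathrm{sp}(N)=\gamma(V)-\sum_v\gamma(\{v\})$. The difference $\kappa_V(n)-\sum_v\kappa_{\{v\}}(n)$ is the relative entropy of the joint law with respect to the product of its marginals. It cannot increase when each component is replaced by a function of it. The variables $A_v\circ\theta_{kl}$, $0\le l<n$, depend on an interval of length $kn+O(1)$. This proves (1).

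For (2), put $\eta_v=E\,D(\lambda_v^V,1)$. Absence of edges gives $\gamma(V)-\gamma(V\setminus\{i\})=\eta_i$. Conditional mutual information is non-negative, so for $i\in S$,
$$\gamma(S)-\gamma(S\setminus\{i\})\le\gamma(V)-\gamma(V\setminus\{i\})=\eta_i.$$
Removing the vertices other than $v$ one at a time gives $\gamma(\{v\})\ge\gamma(V)-\sum_{i\ne v}\eta_i=\eta_v$. Hence $\mathrm{sp}(N)\le0$.

For (3), let $\mathcal T$ be the tail in (E1). Given $\mathcal X$, the process $N$ is Poisson, so Kolmogorov's zero–one law gives $\mathcal T\subseteq\mathcal X$. By (E1), $\mathcal T\subseteq\mathcal P$. Using (E2) for the first inequality,
$$H(A\mid\mathcal P)\ge\mathrm{ent}_k(A)\ge H(A\mid A\circ\theta_{-l},\ l\ge k)\longrightarrow H(A\mid\mathcal T)\ge H(A\mid\mathcal P).$$
The same argument applies to $A_v$. ∎

### Proof of Theorem 3.3

(1) We compare $N$ with a network whose drives are independent and finite-valued.

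Fix $\varepsilon>0$. For a finite-valued $\mathcal X_v$-measurable $Z_v$ and $t\in[0,1)$, consider $E[\lambda_v(t)\mid Z_v,\mathcal F_{\mathrm{cl}(v)}(t)]$. Along a sequence with $\sigma(Z_v)\uparrow\mathcal X_v$, it converges to $\lambda_v(t)$. Its mean divergence from $\lambda_v(t)$ tends to zero by (A.3) with $q=1$ and Fatou's lemma, and is bounded by $E\,D(\lambda_v(0),1)$.

Truncate this conditional expectation to $[1/R,R]$. By (A.3), the additional divergence is the mean of a function bounded by $D(\cdot,1)$ that vanishes as $R\to\infty$. We can therefore choose $Z_v$ and bounded positive functions $\mu_v(t)$ of $(t,Z_v,N^t_{\mathrm{cl}(v)})$ such that
$$\int_0^1E\,D(\lambda_v(t),\mu_v(t))\,dt\le\varepsilon.\tag{A.4}$$
Extend them by $\mu_v(t+l)=\mu_v(t)\circ\theta_l$ for integers $l$. For $t<n$, write $\mu_v^z(t)$ for the value when $(Z_v)_{[n]}=z$. Put $Z=(Z_1,\dots,Z_d)$.

Given $\mathcal F_V(0)$, define a law $Q$ as follows. Draw the $d$ strings $(Z_v)_{[n]}$ independently from their unconditional laws $\pi_v$. Then generate $N$ on $[0,n)$ with intensities $\mu_v$. By the chain rule and (A.2)–(A.4), the true conditional law of the strings and points has mean relative entropy at most
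$$\sum_vH((Z_v)_{[n]})-H(Z_{[n]}\mid\mathcal F_V(0))+nd\varepsilon$$
with respect to $Q$. By Lemma A.1, this is at most $n(\mathrm{mi}(X)+d\varepsilon)+o(n)$.

Under $Q$ the prior on the strings is a product, and each factor (A.1) involves only one string. When the strings are unobserved, the intensity of $N_v$ under $Q$ is therefore
$$q_v(t)=\frac{\sum_z\pi_v(z)\,\ell_v(t;\mu_v^z)\,\mu_v^z(t)}{\sum_z\pi_v(z)\,\ell_v(t;\mu_v^z)},\tag{A.5}$$
which is $\mathcal F_{\mathrm{cl}(v)}(t)$-measurable. Forgetting the strings cannot increase relative entropy, so
$$\sum_v\int_0^nE\,D(\lambda_v^V(t),q_v(t))\,dt\le n(\mathrm{mi}(X)+d\varepsilon)+o(n).\tag{A.6}$$
By (A.3) the left side is at least $n\,\mathrm{sp}(N)$. Divide by $n$, then let $n\to\infty$ and $\varepsilon\to0$.

(2) Fix finite-valued $\mathcal X_v$-measurable variables $Z_v$. The integrals of $X_v$ over bounded rational intervals generate $\mathcal X_v$. Hence, outside an event of arbitrarily small probability, $Z_v$ equals a function
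$$F_v\Big(\int_{I_1}X_v,\dots,\int_{I_m}X_v\Big).$$
We may take $F_v$ with values in the range of $Z_v$ and constant on the cells of a grid whose boundaries have probability zero.

As $\rho\to\infty$, $N^{(\rho)}_v(I)/\rho\to\int_IX_v$ in probability. Substituting these counts into $F_v$ gives variables $A_v$ with $P(A_v\ne Z_v)$ arbitrarily small for all large $\rho$. We have $|\mathrm{ent}(A)-\mathrm{ent}(Z)|\le H(A\mid Z)+H(Z\mid A)$, and likewise for each component. Fano's inequality and Lemma A.2(1) now give
$$\liminf_{\rho\to\infty}\mathrm{sp}(N^{(\rho)})\ge\sum_v\mathrm{ent}(Z_v)-\mathrm{ent}(Z).$$
Take the supremum and use part (1). ∎

### Proof of Theorem 3.2

The implication (1)⇒(2) is immediate.

(2)⇒(3). Lemma A.2 gives $H(A\mid\mathcal P)=\sum_vH(A_v\mid\mathcal P)$ for all choices of the $A_v$. Thus $N_1,\dots,N_d$ are conditionally independent given $\mathcal P$. For functions $w_v$ with bounded support and values in $[0,1)$,
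$$E\Big[\prod_v\prod_{t\in N_v}(1-w_v(t))\,\Big|\,\mathcal X\Big]=\exp\Big(-\sum_v\int w_vX_v\Big).$$
Condition on $\mathcal P\subseteq\mathcal X$ and take step functions $w_v$. The conditional Laplace transform of any finite family of interval integrals of the $X_v$ then factorizes over $v$ on an open set of arguments. These integrals are bounded, so the transform is entire and factorizes everywhere. They generate the $\mathcal X_v$, which proves (3).

(3)⇒(4). Given $\mathcal P$, the entropies of the strings $(Z_v)_{[n]}$ add. Apply (E2).

(4)⇒(1). Theorem 3.3 gives $G(N)\subseteq G_\phi$. It remains to show that the drive masks no true edge.

Repeat the proof of Theorem 3.3(1) with
$$\mu_v(t)=E[X_v(t)\mid Z_v]+K_v(t),\qquad 0\le t<1.$$
Since $D(x,y)\le(x-y)^2/y$, we can again arrange (A.4). The resulting linear process does not explode, so (A.5) and (A.6) remain valid.

Fix $j$ and $u>0$. On the event that $N_j$ has no point in $[t-u,t)$, the values of $K_j$ on this interval enter $\ell_j(t;\mu_j^z)$ only through a factor independent of $z$. On this event, $q_j(t)-K_j(t)$ therefore agrees with an $\mathcal F_V(t-u)$-measurable variable in $[x_-,x_+]$.

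By (A.6), for large $n$ some $t\in(u,n)$ has $E\,D(\lambda_j^V(t),q_j(t))\le2d\varepsilon$. Shift this $t$ to $0$, use $D(x,y)\ge(\sqrt x-\sqrt y)^2$, and let $\varepsilon\to0$ along a sequence that gives almost sure convergence. We obtain an $\mathcal F_V(-u)$-measurable $U$ with
$$\lambda_j^V=U+K_j(0)\quad\text{on }\{N_j([-u,0))=0\}.\tag{A.7}$$

Suppose that $G(N)$ omits $i\to j$. On the event that $N_{V\setminus\{i\}}$ has no point in $[-u,0)$, the variable $\lambda_j^V$ then agrees with an $\mathcal F_V(-u)$-measurable variable. By (A.7), so does
$$\int_{[-u,0)}\phi_{ji}(-s)\,dN_i(s).$$
Given $\mathcal F_V(-u)$, the law of $N$ on $[-u,0)$ is equivalent to the Poisson law, because it is a mixture of strictly positive densities of the form (A.1). The displayed integral must thus be constant when $N_i$ is Poisson. This forces $\phi_{ji}=0$ almost everywhere on $(0,u)$, and $u$ was arbitrary. ∎

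### Proof of Theorem 3.4

(1) Let $Z$ be finite-valued and $\mathcal X$-measurable. Given $\mathcal F_S(0)$, the mutual information between $Z_{[n]}$ and $N_S$ on $[0,n)$ is at most $H(Z_{[n]})$. By (A.2) it equals
$$\sum_{v\in S}\int_0^nE\,D\big(E[\lambda_v(t)\mid Z_{[n]},\mathcal F_S(t)],\,\lambda_v^S(t)\big)\,dt.$$
On $[l,l+1)$, retaining only $Z\circ\theta_l$ from the string cannot increase the integrand, by (A.3). Stationarity then gives
$$\sum_{v\in S}\int_0^1E\,D\big(E[\lambda_v(t)\mid Z,\mathcal F_S(t)],\,\lambda_v^S(t)\big)\,dt\le\mathrm{ent}(Z)\le \mathrm{KS}(X).$$
Let $\sigma(Z)\uparrow\mathcal X$ and apply Fatou's lemma.

(2) Suppose that $G(N)$ omits $i\to j$, so that $U=\lambda_j^V$ is a function of $N^0_{V\setminus\{i\}}$. We show that the past of $N$ determines the present drive, and deduce that $\mathrm{KS}(X)=0$.

*Step 1: a covariance inequality.* Let $O_\varepsilon$ be the event that $N$ has exactly one point in $[-\varepsilon,0)$ and that it has type $i$. Put $\mathcal G_\varepsilon=\mathcal X\vee\mathcal F_V(-\varepsilon)$.

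The non-negative variable $N_i([-\varepsilon,0))-1_{O_\varepsilon}$ has mean $o(\varepsilon)$, since the process is simple and stationary with finite rate (Daley and Vere-Jones, 2003, Section 3.3). Continuity of $\lambda_i$ in $L^1$ and martingale convergence therefore give
$$\varepsilon^{-1}P(O_\varepsilon\mid\mathcal G_\varepsilon)\to\lambda_i(0)\quad\text{in }L^1.\tag{A.8}$$

Let $\lambda_j^\varepsilon$ and $U^\varepsilon$ be the values of $\lambda_j(0)$ and $U$ after all points in $[-\varepsilon,0)$ are erased. They are $\mathcal G_\varepsilon$-measurable, and they equal $\lambda_j(0)$ and $U$ with probability tending to one. On $O_\varepsilon$ we have $U^\varepsilon=U$ and, by hypothesis, $\lambda_j^\varepsilon\le\lambda_j(0)$. Since $O_\varepsilon\in\mathcal F_V(0)$, for all $R,R'>0$,
$$0=E\big[(\lambda_j(0)-U)1_{\{U\le R\}}1_{O_\varepsilon}\big]
\ge E\big[(\lambda_j^\varepsilon\wedge R'-U^\varepsilon)1_{\{U^\varepsilon\le R\}}P(O_\varepsilon\mid\mathcal G_\varepsilon)\big].$$
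The factor multiplying the conditional probability is bounded. Divide by $\varepsilon$, apply (A.8), and then let $R'\to\infty$ by monotone convergence. This yields
$$E\big[(\lambda_j(0)-U)\lambda_i(0)1_{\{U\le R\}}\big]\le0,\tag{A.9}$$
and shows that the integrand is integrable.

*Step 2: the drive is known.* Let $\xi'$ be a conditionally independent copy of $\xi(0)$ given $\mathcal F_V(0)$, and put $\lambda_v'=f_v(g_v(\xi'),N^0_{\mathrm{cl}(v)})$. The left side of (A.9) equals
$$\tfrac12E\big[(\lambda_j(0)-\lambda_j')(\lambda_i(0)-\lambda_i')1_{\{U\le R\}}\big].$$
By strict monotonicity, the product of the differences is positive whenever $\xi'\ne\xi(0)$, and zero otherwise. As $R$ is arbitrary, $\xi'=\xi(0)$ almost surely. Thus $\xi(t)$ is $\mathcal F_V(t)$-measurable for every $t$.

*Step 3: the drive has entropy zero.* The intensities $\lambda_v(t)$ are now functions of the history of $N$ alone. By (A.1), $N$ and $\mathcal X$ are conditionally independent given $\mathcal F_V(0)$. Step 2 also gives $\mathcal X\subseteq\sigma(N)$. Hence $\mathcal X$ is conditionally independent of itself, that is, $\mathcal X\subseteq\mathcal F_V(0)$. Lemma A.1 gives $\mathrm{ent}(Z)=0$ for every finite-valued $\mathcal X$-measurable $Z$, contrary to $\mathrm{KS}(X)>0$. ∎

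### Proof of Theorem 4.1

For a row vector $g$ of functions in $L^1\cap L^2(0,\infty)$, put
$$J(g)=\int_{s<0}g(-s)\,\{dN(s)-p\,ds\}.$$
There are constants $c,C>0$ such that
$$c\|g\|_2^2\le\mathrm{var}(J(g)\mid\mathcal X),\qquad E\,J(g)^2\le C(\|g\|_1^2+\|g\|_2^2).\tag{A.10}$$
For the lower bound, the childless immigrants form, given $\mathcal X$, a Poisson process with rates bounded below and independent of the other points. For the upper bound, the conditional mean density is bounded, and the Cauchy–Schwarz inequality within clusters bounds the conditional variance.

Let $\mathcal L$ be the closure of the range of $J$ in $L^2(P)$. By (A.10), the map $J(g)\mapsto g$ extends continuously from $\mathcal L$ to $L^2(0,\infty)$. We call its value the kernel.

Put $dM=dN-\lambda\,dt$ and $\tilde X=X-EX(0)$. For a row vector $a$ in $L^1\cap L^2$,
$$J(a-a*\phi)=\int_{s<0} a(-s)\tilde X(s)\,ds+\int_{s<0} a(-s)\,dM(s).\tag{A.11}$$
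The last term is orthogonal to $L^2(\mathcal X)$ and has variance $\sum_ip_i\|a_i\|_2^2$. By the Neumann series, $a\mapsto a-a*\phi$ is invertible on both $L^1$ and $L^2$.

The centred population fit of $Y_{j,1}/h$ is its projection onto the $J$-image of the step functions on the grid. The martingale part of $Y_{j,1}/h$ is orthogonal to $\mathcal L$. Its remaining centred part converges in $L^2$ to $\tilde X_j(0)+J(\phi_{j\cdot})$. By (A.10), the step function spaces approximate every element of $\mathcal L$. Hence the fit converges to $U_j+J(\phi_{j\cdot})$, where $U_j$ is the projection of $\tilde X_j(0)$ onto $\mathcal L$. This proves $\phi_{h,k}\to\phi+\delta$, with $\delta_{j\cdot}$ the kernel of $U_j$.

Write $\delta_{j\cdot}=a_{j\cdot}-a_{j\cdot}*\phi$ and $e_j=\tilde X_j(0)-U_j$. Orthogonality of $e_j$ to all variables (A.11) gives
$$p_i\,a_{ji}(s)=E[e_j\tilde X_i(-s)]\quad\text{for almost all }s>0.\tag{A.12}$$
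Thus $a$ and $\delta$ have continuous versions, and $\delta_{ji}(0)=E[e_je_i]/p_i$. In particular, $\delta=0$ if and only if all $e_j$ vanish. If $X_v=c_v\xi$, then $e_j=c_je$ for a single variable $e$, so $\delta\neq0$ implies $\delta_{ji}(0)>0$ for all $i,j$. It remains to show that all $e_j$ vanish exactly when $X$ is singular.

Suppose that $X$ is singular. Then $s\mapsto E[e_j\tilde X_j(-s)]$ is the Fourier transform $\hat\sigma(s)=\int e^{\mathrm is\omega}\sigma(d\omega)$ of a finite singular complex measure. By (A.12) there is $F\in L^2(\mathbb R)$ with $\hat F=\hat\sigma1_{(0,\infty)}$. The finite measure
$$\frac{\sigma(d\omega)-F(\omega)\,d\omega}{1-\mathrm i\omega}$$
has transform $\int_0^\infty e^{-r}(\hat\sigma-\hat F)(s+r)\,dr=0$ for $s>0$. By the F. and M. Riesz theorem, a finite measure whose transform vanishes on a half-line is absolutely continuous. Hence $\sigma=0$ and $Ee_j^2=\hat\sigma(0)=0$.

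Conversely, let $e_j=0$. By (A.11) there are $a^{(n)}\to0$ in $L^2$ with $\int a^{(n)}(-s)\tilde X(s)\,ds\to\tilde X_j(0)$ in $L^2(P)$. Let $\Sigma(\omega)$ be the density of the absolutely continuous part of the spectral matrix measure, and let $b_j$ be the $j$th unit row vector. Then
$$\int(b_j-\hat a^{(n)})\,\Sigma\,(b_j-\hat a^{(n)})^*\,d\omega\to0.$$
Along a subsequence, $\hat a^{(n)}\to0$ almost everywhere. Fatou's lemma gives $\Sigma_{jj}=0$ almost everywhere. ∎

### Proof of Theorem 4.2

Let $R_t\in\mathbb R^{dk}$ stack the lagged counts. Let $n\sim T/h$ be the number of regression equations, and put $\Gamma=\sum_t(R_t-\bar R)(R_t-\bar R)'$, where bars denote sample means. We first bound $\Gamma$ from below. We argue conditionally on $\mathcal X$, so that no ergodic property of the drive is needed.

Given $\mathcal X$, a joint cumulant of bin counts is the integral, against the immigration rate, of the expected product of the corresponding counts of one cluster. It is therefore non-negative. For orders up to four, fixing one bin and summing over the others gives at most $Ch$, because $X\le x_+$ and cluster sizes have finite fourth moments. By the product formula for cumulants, every entry of $\sum_tR_tR_t'$ and of $\sum_tR_t$ has conditional variance $O(T)$. Also $EY_{v,t}^4=O(h)$.

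Let $m_t=E[R_t\mid\mathcal X]$, whose entries are $O(h)$. The variance bounds give, in Frobenius norm,
$$\Gamma=\sum_t\mathrm{cov}(R_t\mid\mathcal X)+\sum_t(m_t-\bar m)(m_t-\bar m)'+O_P(k\sqrt T).$$
The first sum is at least $cnh$ times the identity by (A.10), and the second is positive semidefinite. Since $k\sqrt T=o(T)$, we obtain $\|\Gamma^{-1}\|=O_P(1/T)$.

Fix $j$, and let $\beta$ and $\hat\beta$ be the population and sample coefficient vectors for component $j$. Write
$$Y_{j,t}=\text{const}+\beta'R_t+r_t+\epsilon_t,$$
where $\epsilon_t$ is the increment of $M_j$ over the bin and $r_t$ is centred. Since $e_j=0$, the proof of Theorem 4.1 gives $Er_t^2=o(h^2)$. Hence
$$\Big|\Gamma^{-1}\sum_t(R_t-\bar R)r_t\Big|^2\le\|\Gamma^{-1}\|\sum_tr_t^2=o_P(h).$$

The martingale property and the Cauchy–Schwarz inequality give
$$E\Big|\sum_tR_t\epsilon_t\Big|^2=\sum_tE\Big[|R_t|^2\int_{(t-1)h}^{th}\lambda_j(s)\,ds\Big]=O(kT\sqrt h).$$
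Moreover $|\bar R\sum_t\epsilon_t|^2=O_P(kh^2T)$. The squared $L^2$ distance between the $j$th rows of $\hat\phi_T$ and $\phi_{h,k}$ is therefore
$$\frac{|\hat\beta-\beta|^2}{h}=o_P(1)+O_P\Big(\frac{k}{T\sqrt h}\Big)=o_P(1),$$
because $k^2/T\to0$ and $k\sqrt h\to\infty$. Theorem 4.1 completes the proof. ∎
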